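\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\gap}{\mathfrak{G}}

\begin{document}

\title{Sharp worst-case exponents for Douglas--Rachford and primal-dual
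methods in isotropic total-variation denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine how slowly Douglas--Rachford and related splitting methods
  can converge for the total-variation denoising of one fixed image, using
  the standard isotropic forward-difference discretization. The exponents in
  the known rates $\mO(1/k)$ and $\mO(1/k^2)$ turn out to be the best ones
  that are valid for all images. Given $\varepsilon>0$ and admissible
  parameters of the method, we exhibit on each sufficiently wide grid an
  image for which, from the usual starting points, the primal-dual gap is
  eventually bounded from below by a multiple of $k^{-1-\varepsilon}$ for the
  basic methods and of $k^{-2-\varepsilon}$ for the accelerated ones. The
  squared error of the denoised image obeys the same bounds along a
  subsequence, and the dual iterates converge no faster than
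  $k^{-\varepsilon}$. This covers the basic, preconditioned and accelerated
  Douglas--Rachford iterations, the basic and accelerated Chambolle--Pock
  methods, ADMM, and FISTA with an arbitrary restart rule. The reason is that
  the dual functional can grow like the power $2^{d+1}$ of the distance to
  its minimizers, with $d$ proportional to the width of the grid.
\end{abstract}

\section{Introduction}

The subject of this paper is the discrete Rudin--Osher--Fatemi (ROF) problem
\cite{ROF,Ch}
\begin{equation}
  \label{eq:rof}
  \min_{u\in X}\ \frac{\norm{u-f}^2}{2}+\alpha\sum_{i,j}|(\nabla u)_{i,j}|,
\end{equation}
where $X=\RR^{m\times n}$, $\nabla$ is the forward-difference gradient with
Neumann boundary conditions and $|\cdot|$ is the Euclidean norm on $\RR^2$.
Its dual reads as
\begin{equation}
  \label{eq:dual}
  \min_{p}\ \frac{\norm{f+\Div p}^2}{2}
  \qquad\text{subject to}\qquad |p_{i,j}|\le\alpha\ \text{ for all } i,j.
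\end{equation}
This pair is the standard test problem for first-order methods in imaging.
The Douglas--Rachford iteration, its preconditioned version \cite{BS15} and
the primal-dual method of Chambolle and Pock \cite{CP} solve it with an
ergodic primal-dual gap of order $\mO(1/k)$. The accelerated
Douglas--Rachford methods of Bredies and Sun \cite{BS}, the accelerated
method in \cite{CP} and FISTA \cite{BT}, the latter in terms of the dual
error, achieve $\mO(1/k^2)$. That rate is called optimal because of lower
bounds for abstract problem classes whose dimension grows with $k$. Such bounds
say nothing about \eqref{eq:rof} for a given image. Indeed, the iteration
numbers reported in \cite{BS} indicate a faster decay, and for the anisotropic
total variation the dual is a quadratic program, for which splitting methods
such as ADMM converge linearly \cite{YH}. One is thus led to ask whether
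$1/k$ and $1/k^2$ describe the isotropic problem at all, or whether a linear
rate, or at least a better exponent, holds for every fixed image.

We prove that there is no better exponent. The contribution has three parts.
First, we construct explicit images for which the functional in
\eqref{eq:dual} has the exact growth exponent $2^{d+1}$, where $d$ may be
proportional to the width of the grid. In particular, the isotropic model has
no H\"older error bound with a grid-independent exponent. Second, we show that
on these images, the estimates by which upper bounds are usually proved also
force a lower bound. A sequence that satisfies them with total weight
$\Lambda_k$ approaches the dual solution set at the exact order
$\Lambda_k^{-\delta/2}$, where $\delta=1/(2^d-1)$. Here, $d$ and $n/d$ have to
be large in terms of the constants in the estimates, and $2\le m\le n$. Third,
we verify the estimates for the methods named above. With $\beta=1$ for the
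basic and $\beta=2$ for the accelerated methods, the primal-dual gap $\gap$
and the error with respect to the minimizer $u^*$ then satisfy
\[
  \gap(u^k,p^k)\ge c\,k^{-\beta(1+\delta)},\qquad
  \max_{k\le l\le 4k}\norm{u^l-u^*}^2\ge c\,k^{-\beta(1+\delta)}
\]
for all large $k$. This holds for every initial guess in a ball of prescribed
radius, in particular for $p^0=0$ and $u^0\in\{0,f\}$, for every feasible
preconditioner that obeys a prescribed norm bound, and for every restart rule
in FISTA. The admissible parameters are listed in
Tables~\ref{tab:dr}--\ref{tab:fb}. These are worst-case results for the methods
considered. They concern neither typical images nor algorithms of a
different type, such as interior-point methods.

We are not aware of an earlier proof that these exponents are sharp for
\eqref{eq:rof} with a fixed image, but the question is related to several
lines of work. Oracle lower bounds for smooth minimization and for bilinear
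saddle-point problems can be found in \cite{DT,OX}, and sharpness of rates for
the Douglas--Rachford method is shown in \cite{DY}. The dimension of these
examples is infinite or depends on the number of iterations. In fixed
dimension, local linear convergence is known under polyhedrality or
non-degeneracy conditions such as strict complementarity
\cite{ACL,LFP,DLY}. For fixed-point iterations, an error bound is also
necessary for a locally uniform linear rate \cite{LTT}. Results of the latter
kind do not exclude fast convergence from a given starting point. Excluding it
is the main difficulty in the present work.

Systems of convex quadratic inequalities always admit an error bound with an
exponent $2^{-d}$, where $d$ is a degree of singularity \cite{WP,St}. Such
bounds lead to polynomial rates for averaged iterations \cite{BLT} and for
restarted accelerated methods \cite{RA}. Our lower bounds have the exponents
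which \cite{RA} associates with the growth exponent $2^{d+1}$. The classical
example for a large degree of singularity is a chain of inequalities
$x_l\ge x_{l+1}^2$, see \cite{WP,St}. We borrow this mechanism and show that
forward differences produce such a chain along a row of pixels. It is also
known that the scalar functions $|x|^a$ with large $a$ make the exponent $2$
sharp for the differential equation behind Nesterov's method
\cite{ACPR,ADR}. This suggests the rates proved below, but those arguments do
not apply to a constrained problem whose iterates first have to find the flat
direction.

The paper proceeds as follows. Section~\ref{sec:images} introduces the images
and studies the geometry of their dual problems. In
Section~\ref{sec:regular}, we define regular sequences and find their exact
order of convergence. Section~\ref{sec:methods} shows that the splitting
methods generate regular sequences and contains the main result,
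Theorem~\ref{thm:main}. A summary is given in Section~\ref{sec:summary}.

\section{A family of degenerate images}
\label{sec:images}

Scaling $u$, $p$ and $f$ by a common factor, we may assume $\alpha=1$. Let
$2\le m\le n$ and let $Y$ be the space of fields $p=(p^1,p^2)\in X\times X$
with $p^1_{m,j}=p^2_{i,n}=0$. The operator $\nabla:X\to Y$ has the components
$u_{i+1,j}-u_{i,j}$ for $i<m$ and $u_{i,j+1}-u_{i,j}$ for $j<n$. It obeys
$\norm{\nabla}^2\le8$, and $\Div=-\nabla^*$ is given by
\[
  (\Div p)_{i,j}=p^1_{i,j}-p^1_{i-1,j}+p^2_{i,j}-p^2_{i,j-1},
\]
where entries outside of the grid are zero. All norms are Euclidean. We write
\[
  \mC=\{p\in Y: |p_{i,j}|\le1\text{ for all }i,j\},\qquad
  U(p)=f+\Div p,\qquad r(p)=\norm{U(p)}
\]
and denote by $\Pi$ the projection onto $\mC$. We consider images for which
\[
  \mS=\{p\in\mC: U(p)=0\}
\]
is non-empty, and set $\rho(p)=\dist(p,\mS)$. Then $\mS$ is the solution set
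of \eqref{eq:dual} and $u^*=0$. For $p\in\mC$, the primal-dual gap satisfies
\begin{equation}
  \label{eq:gap}
  \gap(u,p)=\frac{\norm{u-f}^2}2+\sum_{i,j}|(\nabla u)_{i,j}|
  +\frac{r(p)^2}2-\frac{\norm f^2}2
  \ \ge\ \frac{\norm{u}^2}{2}+\frac{r(p)^2}{2},
\end{equation}
because $\scp uf=\scp{\nabla u}{q}$ for $q\in\mS$. The last term is the dual
error.

The construction takes place in the first two rows. Counting columns from
the right, we abbreviate
\[
  g_l=p^1_{1,n-l},\qquad h_l=p^2_{1,n-l},\qquad h'_l=p^2_{2,n-l},
  \qquad 0\le l\le n-1.
\]
Thus $h_0=h_0'=0$, and we put $h_n=0$. Assume from now on that $n\ge128$ and
$1\le d\le n/3$, and let
\[
  \nu=2^d,\qquad \delta=\frac1{\nu-1},\qquad b=n^{-1/2},\qquad a=\sqrt{1-b^2}.
\]
Define $p^*\in\mC$ by
\[
  g_0=-1,\qquad h_l=1\ \text{ for } 1\le l\le d,\qquad
  (g_l,h_l,h_l')=(-b,a,-a)\ \text{ for } d<l<n,
\]
with all other entries equal to zero. Our image is
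$f=f_{m,n,d}=-\Div p^*$. Its first two rows are
\begin{equation}
  \label{eq:image}
  \begin{pmatrix}
    b-a & b & \cdots & b & a-1 & 0 & \cdots & 0 & 2\\
    a-b & -b & \cdots & -b & -a & 0 & \cdots & 0 & -1
  \end{pmatrix}
\end{equation}
with $d-1$ zero columns, and the other rows vanish. We have $p^*\in\mS$,
$\norm f\le4$ and $\norm{p^*}\le\sqrt{2n}$.

\subsection{Estimates along the first row}

For $p\in Y$ and $0\le l\le n$, let $\psi_l(p)=h_l(p^*)-h_l(p)$. These are
affine functions with $\psi_0=\psi_n=0$ and
\begin{equation}
  \label{eq:row}
  U(p)_{1,n-l}=g_l(p)-g_l(p^*)-\psi_l(p)+\psi_{l+1}(p),\qquad 0\le l<n.
\end{equation}
The quantity that will converge slowly and a collection of smaller
quantities are, respectively,
\[
  \psi(p)=\psi_{d+1}(p),\qquad s(p)=r(p)+\sum_{l=1}^d\psi_l(p).
\]

\begin{lemma}
  \label{lem:row}
  For $p\in\mC$ and $r=r(p)$, we have $\psi_1\le r$ and
  \begin{align*}
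    \psi_l&\ge0, & \psi_{l+1}&\le\psi_l+\sqrt{2\psi_l}+r
    &&\text{for } 1\le l\le d,\\
    \psi_l&\ge-r, & \psi_{l+1}&\le(1+a/b)\psi_l+r &&\text{for } d<l<n.
  \end{align*}
  In particular, all $\psi_l$ vanish on $\mS$, and
  $\sum_l\psi_l(p)^2\le\rho(p)^2$.
\end{lemma}

\begin{proof}
  The first inequality is \eqref{eq:row} for $l=0$ combined with $g_0\ge-1$.
  For $1\le l\le d$, the constraint $g_l^2+(1-\psi_l)^2\le1$ gives
  $\psi_l\ge0$ and $|g_l|\le\sqrt{2\psi_l}$. For $d<l<n$, the constraint
  implies $-bg_l+ah_l\le1$, that is, $g_l-g_l(p^*)\ge-(a/b)\psi_l$. In both
  cases, \eqref{eq:row} yields the bound on $\psi_{l+1}$. As $\psi_n=0$ and
  $1+a/b\ge2$, the bound $\psi_l\ge-r$ follows by backward induction. For
  $r=0$, forward induction shows that all $\psi_l$ vanish.
\end{proof}

For $t\ge0$ and $1\le l\le d+1$, we use the notation $t_l=t^{2^{d+1-l}}$, so
that $t_1=t^\nu$, $t_l=t_{l+1}^2$ and $t_{d+1}=t$.

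\begin{lemma}
  \label{lem:chain}
  Let $0\le5t\le\eta\le1$ and $p\in\mC$ with $r(p)\le t^\nu$. Then
  \[
    \psi(p)\le2(1+\eta)t,\qquad \sum_{l=1}^d\psi_l(p)\le5t^2.
  \]
\end{lemma}

\begin{proof}
  We show $\psi_l\le2(1+\eta)t_l$ for $l\le d+1$. This is clear for $l=1$,
  and Lemma~\ref{lem:row} gives the induction step
  \[
    \psi_{l+1}\le4t_{l+1}^2+2\sqrt{1+\eta}\,t_{l+1}+t_{l+1}^2
    \le(5t+2+\eta)t_{l+1}.
  \]
  The sum is then at most $4t^2/(1-t^2)\le5t^2$.
\end{proof}

\subsection{Approximate solutions and the growth exponent}

We next build feasible fields which almost attain these bounds, including
the factor $2$ in front of $t$. For $1\le l<n$, let $c_l\in Y$ be the
circulation whose non-zero entries are
\[
  h_l=-1,\qquad h_l'=1,\qquad g_l=1,\qquad g_{l-1}=-1.
\]
Then $\Div c_l=0$ and $\norm{c_l}=2$. Adding $c_l$ increases $\psi_l$ by one
and does not change the other $\psi_i$. Let $c_0$ be the field whose only
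non-zero entry is $g_0=1$. For $0\le t\le\frac12$, we set
\[
  z_t=2t_1c_0+\sum_{l=1}^d2t_lc_l,
  \qquad\text{so that}\qquad
  \norm{z_t}\le8t^2,\quad \norm{\Div z_t}\le3t^\nu.
\]
The pixels $(1,n-l)$ with $0\le l\le d$ will be called \emph{critical}.

\begin{lemma}
  \label{lem:tail}
  Let $0\le t\le\frac12$ and let $y\in Y$ satisfy $U(y)=0$,
  $\psi_1(y)=\dots=\psi_d(y)=0$ and $0\le\psi(y)\le2t$. Then
  $r(y+z_t)\le3t^\nu$, and $y+z_t$ has length at most one in all critical
  pixels.
\end{lemma}

\begin{proof}
  The first claim is obvious. By \eqref{eq:row}, the field $y+z_t$ has
  $g_0=-1$. For $1\le l\le d$ and $x=t_{l+1}\le\frac12$, it has $h_l=1-2x^2$
  and $g_l\in[2x^2-2x,2x^2]$. Hence $|g_l|\le2x(1-x)$ and
  $g_l^2+h_l^2\le1-8x^3(1-x)\le1$.
\end{proof}

The following fields are almost optimal. For a suitable $t$, they are much
closer to the origin than to $\mS$.

\begin{lemma}
  \label{lem:front}
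  For $0<t\le\frac14$, there is $q_t\in\mC$ with $r(q_t)\le3t^\nu$ and
  $\rho(q_t)\ge2t$. For $t=n^{-6}$, it also satisfies
  \[
    \norm{q_t}^2\le2d+12\log_2n+5,\qquad \rho(q_t)\ge\tfrac12\sqrt n.
  \]
\end{lemma}

\begin{proof}
  Let $x_l=\min\{a,2^{l-d}t\}$ and $q_t=p^*+\sum_{d<l<n}x_lc_l+z_t$. Then
  $\psi(q_t)=2t$, and Lemma~\ref{lem:tail} takes care of $r(q_t)$ and the
  critical pixels. For $d<l<n-1$, put
  $w=x_{l+1}-x_l=\min\{x_l,a-x_l\}\le a/2$. Since $b\le a/2$,
  \[
    g_l^2+h_l^2\le(b+w)^2+(a-w)^2=1-2w(a-b-w)\le1.
  \]
  For $l=n-1$, we get $g_l^2+h_l^2=1-2x_l(a+b-x_l)\le1$. The entries in the
  second row are $x_l-a$ and $2t_l$. Thus, $q_t\in\mC$.

  For $t=n^{-6}$, at most $6\log_2n$ of the $x_l$ differ from $a$. Each column
  contributes at most $2$ to $\norm{q_t}^2$, and only $b^2$ if
  $x_l=x_{l+1}=a$. This gives the bound on $\norm{q_t}$. Finally,
  Lemma~\ref{lem:row} yields
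  $\rho(q_t)^2\ge a^2(n-1-d-6\log_2n)\ge n/4$.
\end{proof}

The smallest positive eigenvalue of $\nabla^*\nabla$ is
$4\sin^2(\pi/(2n))\ge4/n^2$, and $U(p)$ has mean zero. Therefore, to each
$p\in Y$ we can assign a field
\begin{equation}
  \label{eq:correct}
  p'\in Y\qquad\text{with}\qquad U(p')=0,\quad\norm{p'-p}\le n\,r(p).
\end{equation}

\begin{proposition}
  \label{prop:growth}
  There is a constant $C_n$ such that for all $p\in\mC$,
  \begin{equation}
    \label{eq:errorbound}
    \rho(p)\le C_n\bigl(\psi(p)+2s(p)\bigr),\qquad
    \rho(p)\le C_n\,r(p)^{1/\nu}.
  \end{equation}
  The exponent $1/\nu$ cannot be increased. In other words, the dual error
  $r^2/2$ has the exact growth exponent $2^{d+1}$.
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:row}, $r(p)$ and all $|\psi_l(p)|$ are bounded by an
  $n$-dependent multiple of $\psi(p)+2s(p)$. The same is then true for
  $\Delta=\norm{y-p}$, where $y=p'-\sum_{l=1}^{n-1}\psi_l(p')c_l$. We have
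  $U(y)=0$, and by \eqref{eq:row}, $y$ coincides with $p^*$ in the first row.
  In all other pixels, $y$ has length at most $1+\Delta$ and $p^*$ has length
  at most $a<1$. Consequently, $(1-\theta)y+\theta p^*\in\mS$ for
  $\theta=\min\{1,\Delta/(1-a)\}$, and $\rho(p)\le\Delta+2n\theta$. This is the
  first estimate. The second follows from Lemma~\ref{lem:chain} with
  $t=r(p)^{1/\nu}$ if $t\le\frac15$, and from the boundedness of $\mC$
  otherwise. Letting $t\to0$ in Lemma~\ref{lem:front} shows sharpness.
\end{proof}

The last ingredient is that a feasible field for which $s$ is merely of order
$t^2$ lies close to one whose residual is of order $t^\nu$.

\begin{lemma}
  \label{lem:repair}
  Let $p\in\mC$ and $0<t\le\frac12$ satisfy
  $n^4(s(p)+t^2)\le\min\{1,2t-\psi(p)\}$. Then there is $q\in\mC$ with
  $r(q)\le3t^\nu$ and $\norm{q-p}\le n^4(s(p)+t^2)$.
\end{lemma}

\begin{proof}
  Let $p''=p'-\sum_{l=1}^d\psi_l(p')c_l$ and $\Delta=n^2(s(p)+t^2)\le n^{-2}$.
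  By \eqref{eq:correct},
  \[
    \norm{p''-p}+\norm{z_t}\le(2d+1)n\,r(p)+2\sum_{l=1}^d\psi_l(p)+8t^2
    \le\Delta.
  \]
  The field $p^\circ=p^*+\frac12\sum_{d<l<n}c_l$ satisfies $U(p^\circ)=0$,
  $\psi_l(p^\circ)=0$ for $l\le d$, $\psi(p^\circ)=\frac12$ and
  $\norm{p^\circ}\le n$. In the non-critical pixels, it only takes the values
  $(-b,a-\frac12)$, $(\frac12-b,a-\frac12)$, $(0,\frac12-a)$ and $0$, all of
  length at most $\frac34$. Set
  \[
    y=(1-4\Delta)p''+4\Delta p^\circ,\qquad q=y+z_t.
  \]
  In non-critical pixels, the length of $q$ is at most
  $(1-4\Delta)+3\Delta+\Delta=1$. From $\psi(p)\ge-r(p)\ge-\Delta$ and
  $|\psi(p'')-\psi(p)|\le\Delta$, we get
  $0\le\psi(y)\le\psi(p)+3\Delta\le2t$. Lemma~\ref{lem:tail} now shows
  $q\in\mC$ and $r(q)\le3t^\nu$. As $\norm p\le n$, we also have
  $\norm{q-p}\le\Delta+8n\Delta\le n^2\Delta$.
\end{proof}

\begin{remark}
  The same chain can be seen in the primal solution. Let $n\ge3$ and let $f$
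  vanish except for $f_{1,n}=2$ and $f_{2,1}=f_{2,n}=-1$. For $p\in\mC$, the
  equation $U(p)=0$ would successively force $(g_l,h_l)=(0,1)$ for
  $l=1,\dots,n-1$, and then fail in the pixel $(1,1)$. On the other hand, let
  $x_l=4^{-2^{n-1-l}}$ for $1\le l\le n$, and choose $g_0=-1$ as well as
  $(g_l,h_l,h'_l)=(2x_l-2x_{l+1},1-2x_l,2x_l)$ for $1\le l<n$. This field is
  feasible by the computation in Lemma~\ref{lem:tail}, and its residual is
  $2\sqrt2x_1$. Since $\norm{u^*}=\min_\mC r$, this image with three non-zero
  integer pixels has a non-constant minimizer with
  $0<\norm{u^*}\le3\cdot2^{-2^{n-1}}$.
\end{remark}

\section{Convergence analysis for regular sequences}
\label{sec:regular}

Proposition~\ref{prop:growth} does not yet imply slow convergence, since an
iteration might avoid the flat direction or jump across it. We rule this out
on the basis of the following properties, in which $\omega_k$ measures the
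part of the state of a method that is not contained in $p^k$.

\begin{definition}
  \label{def:regular}
  Let $\mS\ne\emptyset$ and $\kappa\ge2$. Let
  $1=\Lambda_0<\Lambda_1<\dots$ tend to infinity with
  $\Lambda_{k+1}\le\kappa\Lambda_k$, and set
  $\lambda_k=\Lambda_k-\Lambda_{k-1}$. A sequence $\{p^k\}$ in $\mC$ is
  \emph{$\kappa$-regular} with weights $\lambda_k$ if there are
  $\omega_k\ge0$ such that, with $R_k=\rho(p^k)+\omega_k$, for all $j<k$ and
  $q\in\mC$,
  \begin{align}
    \norm{p^0}+\omega_0&\le\kappa(1+\norm f), \tag{R0}\label{R0}\\
    \norm{p^k-q}+\omega_k&\le
    \kappa\bigl(\norm{p^j-q}+\omega_j+\sqrt{\Lambda_k}\,r(q)\bigr),
    \tag{R1}\label{R1}\\
    \sum_{l>j}\lambda_l\Bigl(\frac{\omega_l^2}{\Lambda_l}
    +\frac{r(p^l)^2}{\sqrt{\Lambda_l}}\Bigr)&\le\kappa R_j^2,
    \tag{R2}\label{R2}\\
    \sqrt{\Lambda_k}\,r(\bar p^{\,j,k})&\le\kappa R_j
    \qquad\text{if }\Lambda_k\ge\kappa\Lambda_j.
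    \tag{R3}\label{R3}
  \end{align}
  Here,
  $\bar p^{\,j,k}=(\Lambda_k-\Lambda_j)^{-1}\sum_{l=j+1}^k\lambda_lp^l$.
\end{definition}

Condition \eqref{R1} is a Fej\'er-type estimate for test points which need not
be solutions, \eqref{R2} expresses dissipation, and \eqref{R3} is the ergodic
rate $\mO(1/\Lambda_k)$ for the dual error. Choosing $q\in\mS$ in \eqref{R1}
gives
\begin{equation}
  \label{eq:Rmono}
  R_k\le\kappa R_j\qquad\text{for } j\le k.
\end{equation}

For the rest of this section, $\{p^k\}$ is $\kappa$-regular for
$f=f_{m,n,d}$. We fix
\[
  \eta=\frac1{240\kappa},\qquad \epsilon=24\eta=\frac1{10\kappa},\qquad
  B=\lceil8\kappa\eta^{-4}\rceil,
\]
and assume $d\ge d_0$ and $n\ge d_0d$. The number $d_0=d_0(\kappa)\ge12$ is
chosen so large that this implies
\begin{equation}
  \label{eq:large}
  \begin{gathered}
    (1+\eta)^\nu\ge6\kappa^{B+3}/\epsilon,\qquad
    \kappa^{(B+1)\delta}\le2,\qquad n\ge6/\eta,\\
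    \kappa(5\kappa+\sqrt{2n})\le n,\qquad
    5\kappa+\sqrt{2d+12\log_2n+5}\le\epsilon\sqrt n/2.
  \end{gathered}
\end{equation}
Then $R_k\le n$ for all $k$, by \eqref{R0} and \eqref{eq:Rmono}. We first pass
from averages to single iterates. The signs in Lemma~\ref{lem:row} are what
makes this possible.

\begin{lemma}
  \label{lem:select}
  Let $j\ge0$ and $0<t\le n^{-5}$ be such that
  $L=(\kappa^2R_jt^{-\nu})^2\ge\Lambda_j$. Then there is $l>j$ with
  $L\le\Lambda_l\le\kappa^{2B+1}L$ and
  \[
    \psi(p^l)\le2(1+5\eta)t,\qquad s(p^l)\le12t^2/\eta,\qquad
    \omega_l\le\eta R_j.
  \]
\end{lemma}

\begin{proof}
  Let $k_0\ge j$ be the first index with $\Lambda_{k_0}\ge L$, and let
  $k_{i+1}$ be the first index with
  $\Lambda_{k_{i+1}}\ge\kappa\Lambda_{k_i}$. Then
  $\Lambda_{k_B}\le\kappa^{2B+1}L$. On each of the $B$ windows
  $k_i<l\le k_{i+1}$, we take means with the weights
  $\lambda_l/(\Lambda_{k_{i+1}}-\Lambda_{k_i})\le2\lambda_l/\Lambda_l$. By
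  \eqref{R2}, there is a window on which the mean of $\omega_l^2$ is at most
  $2\kappa R_j^2/B\le\eta^4R_j^2/4$. On this window, again by \eqref{R2}, the
  mean of $r(p^l)^2$ is at most
  \[
    2\kappa R_j^2/\sqrt L\le R_jt^\nu\le t^4.
  \]
  By \eqref{R3} and \eqref{eq:Rmono}, the mean $\bar p$ of the $p^l$ satisfies
  $r(\bar p)\le\kappa^2R_j/\sqrt L=t^\nu$. We apply Lemma~\ref{lem:chain} to
  $\bar p$. As the $\psi_i$ are affine, each of the three quantities
  \[
    x_l=\frac{\psi(p^l)+r(p^l)}{2(1+2\eta)t},\qquad
    x_l'=\frac{s(p^l)}{6t^2},\qquad
    x_l''=\frac{2\omega_l}{\eta^2R_j}
  \]
  has mean at most one. They are non-negative by Lemma~\ref{lem:row}. For
  some $l$ in the window, we have $x_l+\eta x_l'+\eta x_l''\le1+2\eta$, and
  therefore $x_l\le1+2\eta$ and $x_l',x_l''\le2/\eta$. This gives the claim.
\end{proof}

The idea is now to follow the iterates by a sequence of almost optimal test
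points. We call $(j,q,t)$ an \emph{anchor} if $q\in\mC$, $0<t\le n^{-6}$ and
\begin{equation}
  \label{eq:anchor}
  r(q)\le3t^\nu,\qquad t\le\rho(q),\qquad
  \norm{p^j-q}+\omega_j\le\epsilon\rho(q),\qquad
  \sqrt{\Lambda_j}\le\frac{\kappa^2R_j}{((1+\eta)t)^{\nu}}.
\end{equation}
By \eqref{R1}, an anchor keeps the iterates away from $\mS$ for some time.
Because $\nu$ is large, this time suffices for finding the next anchor.

\begin{lemma}
  \label{lem:step}
  If $(j,q,t)$ is an anchor, then there is an anchor $(l,q',t')$ with $l>j$,
  \[
    t'\ge\tfrac1{12}\Lambda_l^{-\delta/2}\qquad\text{and}\qquad
    \rho(p^k)\ge\tfrac45\rho(q)\quad\text{for } j\le k\le l.
  \]
\end{lemma}

\begin{proof}
  By \eqref{eq:anchor}, we have $|R_j-\rho(q)|\le\epsilon\rho(q)$, and
  Lemma~\ref{lem:select} is applicable with $(1+\eta)t$ in place of $t$. The
  resulting index $l$ satisfies
  \begin{equation}
    \label{eq:time}
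    \frac{\kappa^2R_j}{((1+\eta)t)^\nu}\le\sqrt{\Lambda_l}
    \le\frac{\kappa^{B+3}R_j}{((1+\eta)t)^\nu}.
  \end{equation}
  In view of \eqref{eq:large}, the upper bound implies
  $\sqrt{\Lambda_l}\,r(q)\le\epsilon\rho(q)$. For $j\le k\le l$, condition
  \eqref{R1} thus gives $\norm{p^k-q}\le2\kappa\epsilon\rho(q)=\rho(q)/5$,
  which is the claimed bound on $\rho(p^k)$. In particular,
  $\rho_l=\rho(p^l)$ obeys $\rho_l\ge\frac45t$ and $R_j\le2\rho_l$.

  Next, put
  \[
    t''=\min\{(1+7\eta)t,\ \rho_l/2\},\qquad t'=(1-8\eta)t''.
  \]
  Then $t''\ge\frac25t$ and $t/3\le t'\le(1-\eta)t$. Lemmas~\ref{lem:row}
  and~\ref{lem:select} give $\psi(p^l)\le2t''$. Let $p^\sharp$ be the
  projection of $p^l$ onto $\mS$ and $p=(1-9\eta)p^l+9\eta p^\sharp\in\mC$.
  This field satisfies
  \[
    \psi(p)\le2t'-2\eta t'',\qquad
    n^4\bigl(s(p)+t'^2\bigr)\le\frac{14n^4t^2}{\eta}
    \le\frac{14t}{\eta n^2}\le\eta t''.
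  \]
  Lemma~\ref{lem:repair} provides $q'\in\mC$ with $r(q')\le3t'^\nu$ and
  $\norm{q'-p}\le\eta\rho_l$. Hence $\norm{p^l-q'}\le10\eta\rho_l$, so that
  $\rho(q')\ge\rho_l/2\ge t'$ and
  \[
    \norm{p^l-q'}+\omega_l\le12\eta\rho_l\le\epsilon\rho(q').
  \]
  Using $R_j\le2R_l$ and $t'\le t/(1+\eta)$ in \eqref{eq:time}, we further
  obtain
  \[
    \sqrt{\Lambda_l}\le\frac{2\kappa^{B+1}}{(1+\eta)^\nu}\cdot
    \frac{\kappa^2R_l}{((1+\eta)t')^\nu}
    \le\frac{\kappa^2R_l}{((1+\eta)t')^\nu}.
  \]
  Thus, $(l,q',t')$ is an anchor. Finally, the lower bound in \eqref{eq:time}
  yields $\sqrt{\Lambda_l}\ge t(2t)^{-\nu}$. This implies
  $t\ge\frac14\Lambda_l^{-\delta/2}$ and hence the bound on $t'$.
\end{proof}

\begin{theorem}
  \label{thm:regular}
  For each $\kappa\ge2$, there is $d_0$ with the following property. Let
  $d\ge d_0$, $n\ge d_0d$, $2\le m\le n$, and let $\{p^k\}$ be
  $\kappa$-regular for $f_{m,n,d}$. Then, with constants $c,C>0$ that do not
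  depend on $k$:
  \begin{enumerate}
  \item For all $k$, we have
    \[
      \tfrac1{15}\Lambda_k^{-\delta/2}\le\rho(p^k)\le C\Lambda_k^{-\delta/2},
      \qquad r(p^k)^2\ge c\Lambda_k^{-1-\delta}.
    \]
  \item We have $\rho(p^k)\ge\frac25\sqrt n$ as long as
    $\Lambda_k\le n^{12\nu}$.
  \item Let $A>0$. For sufficiently large $k$, each convex combination
    $\bar p=\sum_{l=1}^k\theta_lp^l$ with
    $\theta_l\le A\lambda_l/\Lambda_k$ satisfies
    $r(\bar p)^2\ge c\Lambda_k^{-1-\delta}$. Conversely,
    $r(\bar p^{\,j,k})^2\le C\Lambda_k^{-1-\delta}$ whenever
    $\kappa\Lambda_j\le\Lambda_k\le\kappa^2\Lambda_j$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $t=n^{-6}$. By Lemma~\ref{lem:front}, \eqref{R0} and \eqref{eq:large},
  the triple $(0,q_t,t)$ satisfies the first three conditions in
  \eqref{eq:anchor}. They imply $R_0\ge1$ and hence the fourth. If
  $\Lambda_k\le n^{12\nu}$, then
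  $\sqrt{\Lambda_k}\,r(q_t)\le3\le\epsilon\rho(q_t)$, and \eqref{R1} gives the
  second statement.

  Starting from this anchor, Lemma~\ref{lem:step} generates anchors at indices
  $0=j_0<j_1<\dots$. For $k\le j_1$, we have
  $\rho(p^k)\ge\frac45\rho(q_t)\ge1$. For $j_i\le k\le j_{i+1}$ with $i\ge1$,
  \[
    \rho(p^k)\ge\tfrac45\cdot\tfrac1{12}\Lambda_{j_i}^{-\delta/2}
    \ge\tfrac1{15}\Lambda_k^{-\delta/2}.
  \]
  The bound on $r(p^k)$ follows from \eqref{eq:errorbound} and
  $\nu\delta=1+\delta$.

  For the upper bound, let $Z_j=R_j\Lambda_j^{\delta/2}$. If $j$ is large, then
  \[
    t=\bigl(\kappa^2R_j/\sqrt{\Lambda_j}\bigr)^{1/\nu}
    =(\kappa^2Z_j)^{1/\nu}\Lambda_j^{-\delta/2}
  \]
  is positive and at most $n^{-5}$, so Lemma~\ref{lem:select} applies with
  $L=\Lambda_j$. Together with \eqref{eq:errorbound}, it gives $l>j$ with
  $\Lambda_l\le\kappa^{2B+1}\Lambda_j$ and $R_l\le C't+\eta R_j$. By
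  \eqref{eq:large}, $Z_l\le2C'(\kappa^2Z_j)^{1/\nu}+2\eta Z_j$. Iterating, we
  see that $Z_j$ is bounded along a subsequence on which consecutive values of
  $\Lambda_j$ have bounded ratios. Then \eqref{eq:Rmono} shows
  $R_k\le C\Lambda_k^{-\delta/2}$ for all $k$. This completes the first
  statement and, by \eqref{R3}, gives the upper bound in the third.

  For the lower bound in the third statement, \eqref{R2} implies
  \[
    \sum_l\theta_lr(p^l)\le\Bigl(\sum_l\theta_lr(p^l)^2\Bigr)^{1/2}
    \le\sqrt{A\kappa}\,R_0\Lambda_k^{-1/4}.
  \]
  Averaging the first estimate in \eqref{eq:errorbound} therefore leads to
  \[
    \frac{\Lambda_k^{-\delta/2}}{15C_n}\le
    \psi(\bar p)+2\sum_{i=1}^d\psi_i(\bar p)+\mO(\Lambda_k^{-1/4})
    \le(2d+1)\rho(\bar p)+\mO(\Lambda_k^{-1/4}).
  \]
  Since $\delta<\frac12$, the last term is negligible, and the second estimate
  in \eqref{eq:errorbound} finishes the proof.
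\end{proof}

\section{Application to splitting methods}
\label{sec:methods}

It remains to show that the methods in question generate $\kappa$-regular
sequences with a $\kappa$ that depends neither on the grid nor on the image.
The \emph{parameters} of a method are initial step-sizes $\sigma_0,\tau_0>0$,
an acceleration factor $\gamma\ge0$ and a number $\Theta\ge1$ which quantifies
all further assumptions. In particular, each initial variable is assumed to
have norm at most $\Theta(1+\norm f)$. The symbols $\lesssim$ and $\asymp$
refer to constants that only depend on the parameters. Until
Theorem~\ref{thm:main}, $f$ may be any image with $\mS\ne\emptyset$.

The primal-dual methods below update their step-sizes by
\begin{equation}
  \label{eq:steps}
  \vartheta_k=\frac1{\sqrt{1+\gamma\sigma_k}},\qquad
  \sigma_{k+1}=\vartheta_k\sigma_k,\qquad\tau_{k+1}=\tau_k/\vartheta_k.
\end{equation}
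With $\mu=\sigma_0\tau_0$, this gives $\sigma_k\tau_k=\mu$ and
$\tau_{k+1}^2=\tau_k^2+\gamma\mu\tau_k$. Hence
$\tau_k\asymp(k+1)^{\beta-1}$, where $\beta=1$ for $\gamma=0$ and $\beta=2$
for $\gamma>0$. For a sequence $\{(u^k,p^k)\}$ in $X\times\mC$ and a test point
$(v,q)\in X\times\mC$, we write
\[
  \Gamma_k(v,q)=\scp{u^k}{v-U(q)}+\scp{U(p^k)}{v}-\norm v^2.
\]

\begin{lemma}
  \label{lem:criterion}
  Let $\lambda_k\asymp(k+1)^{\beta-1}$ with $\beta\in\{1,2\}$, $I_k\ge0$ and
  $\omega_k^2=\lambda_k^2\norm{u^k}^2+I_k$ for $k\ge0$. Suppose that
  $\norm{p^0}+\omega_0\lesssim1+\norm f$, and that there are $c_1\asymp1$ and
  functions $\mE_k\ge0$ such that for all $(v,q)\in X\times\mC$,
  \begin{gather}
    \mE_k(v,q)+c_1\bigl(I_k+\lambda_k\norm{u^k-v}^2\bigr)
    +2\lambda_k\Gamma_k(v,q)\le\mE_{k-1}(v,q),\label{eq:Pa}\\
    \mE_k(v,q)\lesssim\norm{p^k-q}^2+\omega_k^2+r(q)^2
    +\lambda_k^2\norm v^2,\label{eq:Pb}\\
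    \norm{p^k-q}^2+\lambda_k^2\norm{u^k}^2\lesssim
    \mE_{k-1}(0,q)+\mE_k(0,q)+I_k+r(q)^2,\label{eq:Pc}\\
    \norm{U(p^k)-u^k}^2\lesssim I_k,\label{eq:Pd}
  \end{gather}
  where $k\ge0$ in \eqref{eq:Pb} and $k\ge1$ otherwise. Then $\{p^k\}$ is
  $\kappa$-regular with weights $\lambda_k$ for some $\kappa\lesssim1$, and
  $\sum_kI_k<\infty$.
\end{lemma}

\begin{proof}
  Note that $\Lambda_k\asymp(k+1)^\beta$ and $\lambda_k^2\lesssim\Lambda_k$.
  Since $\Gamma_k(0,q)\ge-\norm{u^k}r(q)$, Young's inequality and summation of
  \eqref{eq:Pa}, followed by \eqref{eq:Pb}, give
  \begin{equation}
    \label{eq:summed}
    \mE_k(0,q)+\sum_{l=j+1}^k\bigl(I_l+\lambda_l\norm{u^l}^2\bigr)
    \lesssim\norm{p^j-q}^2+\omega_j^2+\Lambda_kr(q)^2
  \end{equation}
  for $j\le k$. With \eqref{eq:Pc}, this proves \eqref{R1}. Now, let $q$ be the
  projection of $p^j$ onto $\mS$, so that the right-hand side of
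  \eqref{eq:summed} is at most $R_j^2$. By \eqref{eq:Pd}, the $l$-th term in
  \eqref{R2} is $\lesssim I_l+\lambda_l\norm{u^l}^2$, and \eqref{R2} follows.

  Finally, let $\Lambda_k\ge2\Lambda_j$, and denote by $\bar u$ and $\bar p$
  the weighted means over $j<l\le k$. Then
  $\norm{\bar u}^2\lesssim R_j^2/\Lambda_k$ by \eqref{eq:summed}. Summing
  \eqref{eq:Pa} for the same $q$ and arbitrary $v$ yields
  \[
    (\Lambda_k-\Lambda_j)\bigl(\scp{\bar u+U(\bar p)}{v}-\norm v^2\bigr)
    \lesssim R_j^2+\Lambda_j\norm v^2.
  \]
  Thus $\scp{U(\bar p)}v\le C(R_j^2/\Lambda_k+\norm v^2)$ with $C\lesssim1$, and
  $v=U(\bar p)/(2C)$ gives \eqref{R3}.
\end{proof}

In order to transfer lower bounds to the primal variable, we will also
exhibit $w^k\in X$ with
\begin{equation}
  \label{eq:Pe}
  U(p^k)-u^k=\lambda_k(w^k-w^{k-1}),\qquad
  \lambda_k\norm{w^k}\lesssim\omega_k.
\end{equation}

\subsection{Douglas--Rachford methods}

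Table~\ref{tab:dr} shows the preconditioned accelerated Douglas--Rachford
iteration of \cite{BS} for the ROF problem. The choice $M=T$ corresponds to
exact linear solves, and $\gamma=0$ gives the methods without acceleration.
As $\Theta$ is arbitrary, the prerequisites are those of \cite{BS}, imposed
uniformly with respect to the grid.

\begin{table}[t]
  \centering
  \begin{tabular}{p{0.15\linewidth}p{0.77\linewidth}}
    \toprule
    \textbf{DR} & \textbf{Objective:} Solve \eqref{eq:rof} and
    \eqref{eq:dual}\\
    \midrule
    Prerequisites: & $M=M^*\ge T=\id+\mu\nabla^*\nabla$, \
    $\norm M\le\Theta$, \ $\gamma\norm M\le2-1/\Theta$\\[\smallskipamount]
    Initialization: & $(\hat u^0,\hat p^0,x^0)\in X\times Y\times X$,
    step-sizes according to \eqref{eq:steps}\\[\smallskipamount]
    Iteration: &
    $\begin{aligned}[t]
      u^{k+1}&=(\hat u^k+\sigma_kf)/(1+\sigma_k),\qquad
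      p^{k+1}=\Pi(\hat p^k)\\
      e^{k+1}&=(1+\vartheta_k)u^{k+1}-\vartheta_k\hat u^k
      -\sigma_k\nabla^*\bigl((1+\vartheta_k)p^{k+1}-\hat p^k\bigr)\\
      x^{k+1}&=x^k+M^{-1}(e^{k+1}-Tx^k)\\
      \hat u^{k+1}&=\vartheta_k(\hat u^k-u^{k+1})+x^{k+1},\qquad
      \hat p^{k+1}=p^{k+1}+\tau_{k+1}\nabla x^{k+1}
    \end{aligned}$\\[\smallskipamount]
    Output: & $\{(u^k,p^k)\}$\\
    \bottomrule
  \end{tabular}
  \caption{The Douglas--Rachford methods of \cite{BS} for the ROF problem.}
  \label{tab:dr}
\end{table}

\begin{proposition}
  \label{prop:dr}
  After discarding the first $k_0\lesssim1$ iterates, the method DR satisfies
  the assumptions of Lemma~\ref{lem:criterion} and \eqref{eq:Pe}. The weight of
  $(u^{k+1},p^{k+1})$ is $\tau_k$.
\end{proposition}

\begin{proof}
  We use the extended problem and the energy from \cite{BS}, and derive the
  energy estimate in the form needed here. Let $H=((M-T)/\mu)^{1/2}$ and
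  $K=(\nabla,H):X\to Y\times X$, so that $M=\id+\mu K^*K$ and
  $\norm K\lesssim1$. Identify $p\in Y$ with $(p,0)$, and set
  \[
    A(u,y)=(K^*y,-Ku),\qquad\Sigma_k=\diag(\sigma_k,\tau_k),\qquad
    \hat z^k=\bigl(\hat u^k,(\hat p^k,\tau_kHx^k)\bigr).
  \]
  Fix $k$ and write $z=(u,p)=(u^{k+1},p^{k+1})$. By the first line of the
  iteration, $\hat z^k=z+\Sigma_k\xi$ with $\xi=(u-f,\zeta)$, where
  $\zeta=\zeta^{k+1}$ satisfies $\scp{\zeta}{p-q}\ge0$ for all $q\in\mC$. With
  $\Sigma=\Sigma_{k+1}$ and $J=(\id+\Sigma A)^{-1}$, the other lines amount to
  \begin{equation}
    \label{eq:drform}
    \hat z^{k+1}=\Sigma\xi+J(z-\Sigma\xi).
  \end{equation}
  Indeed, the first component $x$ of $J(z-\Sigma\xi)$ solves
  $Mx=e^{k+1}+(M-T)x^k$ and hence equals $x^{k+1}$. The right-hand side of
  \eqref{eq:drform} is then
  $(\vartheta_k(\hat u^k-u)+x,\ p+\tau_{k+1}Kx)$.

  For a test point $\bar z=(v,q)$, define
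  \[
    \mE_k(v,q)=\tau_k\norm[\Sigma_k^{-1}]{\hat z^k-\bar z+\Sigma_kA\bar z}^2,
    \qquad\tilde z=z-\bar z,\qquad
    \tilde\xi=\xi+A\bar z=(u-U(q),\zeta-Kv).
  \]
  For $i\in\{k,k+1\}$, let further
  \[
    Q_i=\tau_i\bigl(\norm[\Sigma_i^{-1}]{\tilde z}^2
    +\norm[\Sigma_i]{\tilde\xi}^2\bigr)
    =\frac{\tau_i^2}{\mu}\norm{u-v}^2+\norm{p-q}^2+\mu\norm{u-U(q)}^2
    +\tau_i^2\norm{\zeta-Kv}^2.
  \]
  Expanding the square gives $\mE_k=Q_k+2\tau_k\scp{\tilde z}{\tilde\xi}$, and
  the property of $\zeta$ implies
  \[
    \scp{\tilde z}{\tilde\xi}\ge\norm{u-v}^2+\Gamma_{k+1}(v,q).
  \]
  By \eqref{eq:drform}, the vector appearing in $\mE_{k+1}$ is the mean of
  $\tilde z+\Sigma\tilde\xi$ and $(2J-\id)(\tilde z-\Sigma\tilde\xi)$. Half of
  the difference of these two vectors is $\varrho=J\Sigma(Az+\xi)$, which does
  not depend on $\bar z$. As $A$ is skew, $2J-\id$ is an isometry for
  $\norm[\Sigma^{-1}]{\cdot}$. The parallelogram identity thus yields
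  \begin{equation}
    \label{eq:parallelogram}
    \mE_{k+1}+I_{k+1}=Q_{k+1},\qquad\text{where}\quad
    I_{k+1}=\tau_{k+1}\norm[\Sigma^{-1}]{\varrho}^2.
  \end{equation}
  From $(u-U(p),\zeta-Ku)=Az+\xi=(\Sigma^{-1}+A)\varrho$, we read off
  \begin{equation}
    \label{eq:residual}
    \norm{u-U(p)}^2+\tau_{k+1}^2\norm{\zeta-Ku}^2\lesssim I_{k+1}.
  \end{equation}
  Now, $\norm{u-v}^2+\mu\norm{K(u-v)}^2\le\norm M\norm{u-v}^2$. Together with
  \eqref{eq:residual} and Young's inequality, this gives
  \[
    Q_{k+1}-Q_k=\gamma\tau_k\bigl(\norm{u-v}^2+\mu\norm{\zeta-Kv}^2\bigr)
    \le\Bigl(2-\frac1{2\Theta}\Bigr)\tau_k\norm{u-v}^2
    +\frac{C\gamma}{\tau_k}I_{k+1}
  \]
  with $C\lesssim1$. There is $1\le k_0\lesssim1$ with
  $C\gamma/\tau_k\le\frac12$ for $k\ge k_0$, since either $\gamma=0$ or
  $\tau_k\asymp k+1$. For these $k$, we obtain \eqref{eq:Pa}.

  The estimates \eqref{eq:Pb} and \eqref{eq:Pd} follow from
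  \eqref{eq:parallelogram} and \eqref{eq:residual}. For \eqref{eq:Pc}, use
  $\norm{p-q}\le\norm{\hat p^k-q}$ and
  $\hat u^k+\sigma_k\nabla^*q=(1+\sigma_k)u-\sigma_kU(q)$ in the definition of
  $\mE_k(0,q)$. Since $\norm{\Pi(y)}\le\norm y$ and $\norm{M^{-1}}\le1$, all
  variables are $\lesssim1+\norm f$ in norm after $k_0$ steps.

  Finally, apply $\id+\Sigma A$ to \eqref{eq:drform}. The first component of
  the result says that the first component of
  $(\id+\Sigma A)\hat z^{k+1}$ is $u^{k+1}+\mu K^*\zeta^{k+1}$. Inserting
  $\hat z^{k+1}=(u^{k+2},p^{k+2})+\Sigma(u^{k+2}-f,\zeta^{k+2})$ gives the
  identity in \eqref{eq:Pe} with $w^k=u^k/\mu+K^*\zeta^k$. The bound on $w^k$
  follows from \eqref{eq:residual}.
\end{proof}

\subsection{Primal-dual methods and ADMM}

The iteration in Table~\ref{tab:pd} contains two well-known methods. For
$N=\mu^{-1}\id$, it is Algorithm~1 (if $\gamma=0$) or Algorithm~2 of
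\cite{CP}, whose acceleration parameter is $\gamma/2$. For
$N=\nabla^*\nabla$ and $\gamma=0$, it is ADMM with penalty parameter $\tau_0$
for the splitting that introduces $\nabla u$ as a new variable. The
multiplier is then $p^k+\nabla D^k$. Larger $N$ give preconditioned versions
of ADMM.

\begin{table}[t]
  \centering
  \begin{tabular}{p{0.15\linewidth}p{0.77\linewidth}}
    \toprule
    \textbf{PD} & \textbf{Objective:} Solve \eqref{eq:rof} and
    \eqref{eq:dual}\\
    \midrule
    Prerequisites: & (a) $N=\mu^{-1}\id$, \
    $\mu\norm\nabla^2\le1-1/\Theta$, \ $0\le\gamma<2$, \ or\\
    & (b) $N=N^*$, \ $\nabla^*\nabla\le N\le\Theta\id$, \ $\gamma=0$
    \\[\smallskipamount]
    Initialization: & $(u^0,p^0)\in X\times Y$, $D^0=0$, step-sizes according
    to \eqref{eq:steps}\\[\smallskipamount]
    Iteration: &
    $\begin{aligned}[t]
      p^{k+1}&=\Pi\bigl(p^k+\nabla(\tau_ku^k+D^k)\bigr)\\
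      u^{k+1}&=(\id+\tau_kN)^{-1}\bigl(\tau_kNu^k+U(p^{k+1})\bigr)\\
      D^{k+1}&=\tau_k(u^{k+1}-u^k)
    \end{aligned}$\\[\smallskipamount]
    Output: & $\{(u^k,p^k)\}$\\
    \bottomrule
  \end{tabular}
  \caption{The Chambolle--Pock methods and ADMM for the ROF problem.}
  \label{tab:pd}
\end{table}

\begin{proposition}
  \label{prop:pd}
  The statement of Proposition~\ref{prop:dr} also holds for the method PD.
\end{proposition}

\begin{proof}
  The argument is the one from \cite{CP}. Let $P^k=p^k+\nabla D^k$. The
  projection inequality and the relation $ND^{k+1}=U(p^{k+1})-u^{k+1}$ give,
  respectively,
  \begin{align*}
    \norm{P^{k+1}-q}^2-\norm{\nabla D^{k+1}}^2
    &\le\norm{P^k-q}^2+2\tau_k\scp{u^{k+1}}{U(q)-U(p^{k+1})},\\
    \tau_k^2\norm[N]{u^{k+1}-v}^2+\norm[N]{D^{k+1}}^2
    &=\tau_k^2\norm[N]{u^k-v}^2+2\tau_k\scp{U(p^{k+1})-u^{k+1}}{u^{k+1}-v}.
  \end{align*}
  The two scalar products add up to $-\norm{u^{k+1}-v}^2-\Gamma_{k+1}(v,q)$.
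  We take $I_k=\norm{D^k}^2$ and $k_0=1$. In case (a), let
  \[
    \mE_k(v,q)=\norm{P^k-q}^2+\tau_k^2\norm[N]{u^k-v}^2.
  \]
  Then \eqref{eq:Pa} follows from $N-\nabla^*\nabla\ge(\mu\Theta)^{-1}\id$,
  $(\tau_{k+1}^2-\tau_k^2)N=\gamma\tau_k\id$ and $\gamma<2$. In case (b), add
  $\tau_0\norm{u^k-v}^2$ to $\mE_k$. This leaves
  $\tau_0(\norm{u^{k+1}-v}^2+\norm{u^k-v}^2)$ on the left-hand side, which is
  at least $I_{k+1}/(2\tau_0)$, and \eqref{eq:Pa} follows again. In both cases,
  \eqref{eq:Pb}--\eqref{eq:Pd} and the initial bound are immediate from the
  definitions, and \eqref{eq:Pe} holds with $w^k=Nu^k$.
\end{proof}

\subsection{Dual methods with restarts}

Table~\ref{tab:fb} shows FISTA \cite{BT} for \eqref{eq:dual}. In each step, the
momentum may be reset according to an arbitrary rule, which may depend on the
iterates as in \cite{OC}. Restarting in every step gives the projected
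gradient method.

\begin{table}[t]
  \centering
  \begin{tabular}{p{0.15\linewidth}p{0.77\linewidth}}
    \toprule
    \textbf{FB} & \textbf{Objective:} Solve \eqref{eq:rof} and
    \eqref{eq:dual}\\
    \midrule
    Prerequisites: & $0<\tau=\tau_0\le1/8$\\[\smallskipamount]
    Initialization: & $p^{-1}=p^0\in\mC$, $\lambda_0=1$, step $k=1$ is a
    restart\\[\smallskipamount]
    Iteration: & restart: \ $\lambda_k=1$, \ $y^k=p^{k-1}$\\[\smallskipamount]
    & otherwise: \ $\lambda_k=\frac12+\bigl(\frac14+\lambda_{k-1}^2\bigr)^{1/2}$,
    \ $y^k=p^{k-1}+\frac{\lambda_{k-1}-1}{\lambda_k}(p^{k-1}-p^{k-2})$
    \\[\smallskipamount]
    & $p^k=\Pi\bigl(y^k+\tau\nabla U(y^k)\bigr)$, \ $u^k=U(p^k)$
    \\[\smallskipamount]
    Output: & $\{(u^k,p^k)\}$\\
    \bottomrule
  \end{tabular}
  \caption{Forward-backward methods for the dual ROF problem.}
  \label{tab:fb}
\end{table}

\begin{proposition}
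  \label{prop:fb}
  For each restart rule, the method FB generates a $\kappa$-regular sequence
  with weights $\lambda_k$ and $\kappa\lesssim1$.
\end{proposition}

\begin{proof}
  The weights since the last restart add up to $\lambda_k^2$. Hence
  $\lambda_k^2\le\Lambda_k$, and $\lambda_k\le2\lambda_{k-1}$ gives
  $\Lambda_k\le3\Lambda_{k-1}$. For $q\in\mC$, let
  \begin{gather*}
    r_k=r(p^k),\qquad D^k=p^k-p^{k-1},\qquad z^k=p^{k-1}+\lambda_kD^k,\\
    \omega_k=\lambda_k(r_k+\norm{D^k}),\qquad
    \mE_k=\tau\lambda_k^2r_k^2+\norm{z^k-q}^2.
  \end{gather*}
  Condition \eqref{R0} is clear. We start from the standard inequality for a
  projected gradient step, see \cite[Lemma~2.3]{BT},
  \begin{equation}
    \label{eq:pg}
    \tau r_k^2+\norm{p^k-q'}^2\le\tau r(q')^2+\norm{y^k-q'}^2
    \qquad\text{for all } q'\in\mC,
  \end{equation}
  choose $q'=p^{k-1}+(q-p^{k-1})/\lambda_k$ and multiply by $\lambda_k^2$. By
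  Young's inequality,
  \[
    \lambda_k^2r(q')^2\le(\lambda_k-1)(\lambda_k-\tfrac12)r_{k-1}^2
    +2\lambda_kr(q)^2.
  \]
  Without a restart, the factor in front of $r_{k-1}^2$ is at most
  $\lambda_{k-1}^2-\lambda_{k-1}/4$. Therefore,
  \begin{equation}
    \label{eq:fista}
    \mE_k\le2\tau\lambda_kr(q)^2+
    \begin{cases}
      \norm{p^{k-1}-q}^2&\text{if step $k$ is a restart},\\
      \mE_{k-1}-\frac\tau4\lambda_{k-1}r_{k-1}^2&\text{otherwise}.
    \end{cases}
  \end{equation}
  In the second case, we also have
  $\lambda_k^2p^k=\lambda_{k-1}^2p^{k-1}+\lambda_kz^k$, and in the first,
  $p^k=z^k$. Suppose that $i+1$ is the last restart up to step $k$. Then
  $p^k=\sum_{l=i+1}^k\lambda_l\lambda_k^{-2}z^l$ is a convex combination, so
  \[
    \norm{p^k-q}^2\le\sum_{l=i+1}^k\frac{\lambda_l}{\lambda_k^2}
    \bigl(\mE_l-\tau\lambda_l^2r_l^2\bigr).
  \]
  After estimating $\mE_l$ recursively by \eqref{eq:fista}, the coefficient of
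  $-r_l^2$ on the right-hand side is
  $\frac\tau4\lambda_l(1-\lambda_l^2/\lambda_k^2)+\tau\lambda_l^3/\lambda_k^2
  \ge\frac\tau4\lambda_l$. This gives
  \begin{equation}
    \label{eq:run}
    \norm{p^k-q}^2+\frac\tau4\sum_{l=i+1}^k\lambda_lr_l^2
    \le\norm{p^i-q}^2+2\tau(\Lambda_k-\Lambda_i)r(q)^2.
  \end{equation}

  Now fix $j$. Up to the first restart after $j$, we use \eqref{eq:fista},
  $\mE_j\lesssim\norm{p^j-q}^2+\omega_j^2$, and the fact that $p^k$ is a convex
  combination of $p^j,z^{j+1},\dots,z^k$. From then on, we use
  \eqref{eq:fista} and \eqref{eq:run}, the latter of which telescopes over the
  restarts. For all $k\ge j$, the result is
  \begin{equation}
    \label{eq:fbsum}
    \norm{p^k-q}^2+\mE_k+\sum_{l=j}^k\lambda_lr_l^2
    \lesssim\norm{p^j-q}^2+\omega_j^2+\Lambda_kr(q)^2.
  \end{equation}
  Since $\lambda_kD^k=z^k-p^{k-1}$, this implies \eqref{R1}. For the projection
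  $q$ of $p^j$ onto $\mS$, it gives
  $\sum_{l\ge j}\lambda_lr_l^2\lesssim R_j^2$, and \eqref{R3} follows by
  convexity. Lastly, let $V_k=\lambda_k^2(\tau r_k^2+\norm{D^k}^2)$. With or
  without a restart, \eqref{eq:pg} for $q'=p^{k-1}$ yields
  \[
    V_k+\lambda_{k-1}\norm{D^{k-1}}^2\le V_{k-1}+2\tau\lambda_{k-1}r_{k-1}^2.
  \]
  Hence $\sum_{l\ge j}\lambda_l\norm{D^l}^2\lesssim R_j^2$. As
  $\lambda_l^2\le\Lambda_l$, this proves \eqref{R2}.
\end{proof}

\subsection{Sharpness of the rates}

Combining these propositions with Theorem~\ref{thm:regular} gives the main
result.

\begin{theorem}
  \label{thm:main}
  Consider one of the methods DR, PD and FB with fixed parameters. Let
  $\beta=1$ for DR and PD with $\gamma=0$ and for FB with a restart in each
  step, and let $\beta=2$ in all other cases. There is $d_0$, depending only on
  the parameters, such that the following holds for $d\ge d_0$, $n\ge d_0d$,
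  $2\le m\le n$, the image $f_{m,n,d}$ from \eqref{eq:image}, and
  $\delta=1/(2^d-1)$.

  For each $M$ or $N$ satisfying the prerequisites, each restart rule, and
  initial variables of norm at most $\Theta(1+\norm f)$, there is $c>0$ such
  that for all sufficiently large $k$,
  \begin{align}
    \gap(u^k,p^k)\ \ge\ \tfrac12r(p^k)^2&\ge c\,k^{-\beta(1+\delta)},
    \label{eq:main1}\\
    \max_{k\le l\le4k}\norm{u^l-u^*}^2&\ge c\,k^{-\beta(1+\delta)},
    \label{eq:main2}\\
    \dist(p^k,\mS)&\ge c\,k^{-\beta\delta/2}.\label{eq:main3}
  \end{align}
  The bound \eqref{eq:main1} also holds for the ergodic sequences formed with
  the weights from Propositions~\ref{prop:dr}--\ref{prop:fb}. Moreover,
  $\dist(p^k,\mS)=\mO(k^{-\beta\delta/2})$ for DR, for PD, and for FB with a
  restart either in each step or only in the first.
\end{theorem}

\begin{proof}
  By Propositions~\ref{prop:dr}--\ref{prop:fb} and Lemma~\ref{lem:criterion},
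  the dual sequence is $\kappa$-regular with $\kappa\lesssim1$ after an index
  shift by $k_0\lesssim1$. We take $d_0$ from Theorem~\ref{thm:regular}. In all
  cases, $\Lambda_k\lesssim(k+1)^\beta$, and
  $\Lambda_k\asymp(k+1)^\beta$ in the cases listed last. The first statement of
  Theorem~\ref{thm:regular} and \eqref{eq:gap} thus give \eqref{eq:main1},
  \eqref{eq:main3} and the upper bound. Its third statement gives the ergodic
  bound, because the discarded iterates change the average only by
  $\mO(1/\Lambda_k)$.

  For FB, \eqref{eq:main2} follows from $\norm{u^k}=r(p^k)$. For DR and PD, let
  $k$ be large. As $\sum_lI_l<\infty$, there are $i\in[k,2k]$ and
  $j\in[3k,4k]$ with $I_i+I_j=\mO(1/k)$. Let $\bar u$ and $\bar p$ be the means
  over $i<l\le j$ with weights proportional to $1/\lambda_l$, and note that
  $W=\sum_{l=i+1}^j1/\lambda_l\asymp k^{2-\beta}$. By \eqref{eq:Pe},
  $U(\bar p)=\bar u+(w^j-w^i)/W$ and
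  $\norm{w^l}\lesssim\norm{u^l}+\sqrt{I_l}/\lambda_l$. Consequently,
  \[
    r(\bar p)\lesssim\max_{k\le l\le4k}\norm{u^l}+\mO(k^{-3/2}).
  \]
  The normalized weights are $\asymp1/k\asymp\lambda_l/\Lambda_j$, so
  Theorem~\ref{thm:regular} gives $r(\bar p)\ge c\,k^{-\beta(1+\delta)/2}$.
  Since $\beta(1+\delta)<3$ and $u^*=0$, we obtain \eqref{eq:main2} for the
  shifted sequence. This implies the claim, as
  $[k+k_0,4k+k_0]\subset[k+k_0,4(k+k_0)]$.
\end{proof}

\begin{corollary}
  \label{cor:sharp}
  Fix one of the methods, its parameters and $\varepsilon>0$. On each grid with
  $2\le m\le n$ and $n$ sufficiently large, there is an image for which neither
  the primal-dual gap nor $\norm{u^k-u^*}^2$ is $\mO(k^{-\beta-\varepsilon})$,
  and $\dist(p^k,\mS)$ is not $\mO(k^{-\varepsilon})$. More precisely, one can
  take $\varepsilon=2^{-c_2n}$, with $c_2>0$ depending only on the parameters.
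\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:main} with $d=\lfloor n/d_0\rfloor$. For large $n$, we
  then have $\beta\delta<2^{-n/(2d_0)}$.
\end{proof}

\begin{remark}
  For this choice of $d$, the second statement of Theorem~\ref{thm:regular}
  shows that $\dist(p^k,\mS)\ge\frac25\sqrt n$ for
  $k_0\le k\le c_3n^{6\cdot2^d}$, where $c_3\asymp1$. The time that the dual
  iterates need to get close to a solution is thus doubly exponential in the
  width of the image.
\end{remark}

\begin{remark}
  Solving larger subproblems exactly does not help. The method of multipliers
  with penalty parameters $\lambda_k$ is the proximal point method for
  \eqref{eq:dual} with step-sizes $\lambda_k$, and hence satisfies
  \[
    \norm{p^k-q}^2+\lambda_kr(p^k)^2\le\norm{p^{k-1}-q}^2+\lambda_kr(q)^2
    \qquad\text{for all } q\in\mC.
  \]
  If $p^0=0$, $\Lambda_k\to\infty$ and $\Lambda_{k+1}\le\kappa\Lambda_k$ with
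  $\kappa\ge2$, this gives $\kappa$-regularity with $\omega_k=0$. By
  Theorem~\ref{thm:regular}, the dual error is then at least
  $c\Lambda_k^{-1-\delta}$. For bounded penalty parameters with divergent sum,
  the convergence is therefore sublinear as soon as $d$ and $n/d$ are large.
\end{remark}

\section{Summary and conclusions}
\label{sec:summary}

For isotropic total-variation denoising with forward differences, the exponents
$1$ and $2$ of the basic and the accelerated splitting methods cannot be
replaced by larger ones that hold for all images, even if the constants may
depend on the image. Table~\ref{tab:summary} collects the bounds. They show
that the acceleration in \cite{BS,CP} improves the worst-case asymptotic
exponent on the ROF problem itself, whereas feasible preconditioning, exact
linear solves and restarts of FISTA do not. The cause is a chain of quadratic
constraints in the dual problem. It has no counterpart in the anisotropic model,
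whose constraints are polyhedral, and no effect on the growth exponent of the
Huber model, whose dual functional is strongly convex.

The results have the following limitations. The images are degenerate by
design, the number $d_0$ produced by the proof is large, and the constants in
\eqref{eq:main1} and \eqref{eq:main2} depend strongly on the grid. The
construction also relies on the way in which forward differences couple two
edges. It would be interesting to know whether the chain can be made as long
as a fixed fraction of the number of pixels on square grids, and whether some
consistent discretization of the isotropic total variation has a dual growth
exponent that is bounded independently of the grid.

\begin{table}[t]
  \centering
  \begin{tabular}{llll}
    \toprule
    Method & Case & Lower bound for $\gap$ & Order of $\dist(p^k,\mS)$\\
    \midrule
    Douglas--Rachford, & $\gamma=0$ & $c\,k^{-1-\delta}$ & $k^{-\delta/2}$\\
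    \quad exact or preconditioned & $\gamma>0$ & $c\,k^{-2-2\delta}$
    & $k^{-\delta}$\\[\smallskipamount]
    Chambolle--Pock, ADMM & $\gamma=0$ & $c\,k^{-1-\delta}$
    & $k^{-\delta/2}$\\
    Chambolle--Pock & $\gamma>0$ & $c\,k^{-2-2\delta}$ & $k^{-\delta}$
    \\[\smallskipamount]
    Projected gradient & --- & $c\,k^{-1-\delta}$ & $k^{-\delta/2}$\\
    FISTA & no restarts & $c\,k^{-2-2\delta}$ & $k^{-\delta}$\\
    & any restart rule & $c\,k^{-2-2\delta}$ & at least $k^{-\delta}$\\
    \bottomrule
  \end{tabular}
  \caption{Asymptotic behavior for the image $f_{m,n,d}$ under the assumptions
    of Theorem~\ref{thm:main}, where $\delta=1/(2^d-1)$. The lower bounds for
    $\gap$ also hold for $\max_{k\le l\le4k}\norm{u^l-u^*}^2$.}
  \label{tab:summary}
\end{table}

\end{document}
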